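\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{A Central Limit Proof of the Gaussian Lower Bound\\ for the Information Bottleneck}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Information Bottleneck (IB) curve records how much a representation of limited complexity can reveal about a target. Painsky and Tishby showed that if the data and the target are separately transformed to normal vectors, then the IB curve of the jointly Gaussian pair with the resulting covariance is a lower bound for the original curve. Their proof rests on the solution of the Gaussian IB problem, which contains a case of the entropy power inequality. Here we show that the Gaussian problem does not have to be solved. We mix independent samples with a Hadamard matrix and feed the result to an \emph{arbitrary} encoder for the Gaussian pair. The chain rule and the central limit theorem then give the bound. The argument is the same in every dimension, involves no densities or differential entropies, and needs normality on the side of the data alone.
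\end{abstract}

\section{Introduction}

A useful summary of an observation $X$ should be simple, and should still predict a target $Y$. The Information Bottleneck (IB) of \citet{tpb} measures both qualities by mutual information. A \textit{representation} of $X$ is the output $T$ of a channel (an \textit{encoder}) applied to $X$, so that $T-X-Y$ is a Markov chain. The best trade-off is given by the \textit{IB curve},
\begin{equation}\label{ib}
F_{X,Y}(R)=\sup\big\{I(T;Y)\;:\;T-X-Y,\ \ I(T;X)\le R\big\},\qquad 0\le R<\infty .
\end{equation}

This curve can rarely be computed. \citet{pt} bound it from below as follows. Choose transformations for which $U=\phi(X)$ and $V=\psi(Y)$ are each normal, and let $(U_g,V_g)$ be a \emph{jointly} normal pair with the covariance of $(U,V)$. Their main theorem states that $F_{X,Y}\ge F_{U_g,V_g}$.

The difficulty is that $F_{U_g,V_g}$ is a supremum over all encoders, while the two pairs share only their marginals and second moments. The known proof meets this difficulty by identifying the best encoder for the Gaussian pair. In this work we avoid the optimization altogether. We show that a block of samples of $(X,Y)$ can imitate any encoder for $(U_g,V_g)$, and that a block does no better, per sample, than a single sample.

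Section \ref{related} describes the existing proof and the sources of our method, and Section \ref{formulation} states the theorem. Section \ref{proof} contains the entire proof. For completeness, Section \ref{further} derives the explicit form of the bound and the companion statements of \citet{pt}, including the limit set by non-linear Canonical Correlation Analysis (CCA).

\section{Related work}\label{related}

The proof of \citet{pt} has three ingredients. The first is a data processing lemma for IB curves. The second is the solution of the Gaussian IB (GIB) problem \citep{chechik,gt}, by which a linear map with additive Gaussian noise is optimal among all encoders for $(U_g,V_g)$. The third is a maximum entropy argument, which shows that such an encoder does at least as well on $(U,V)$. The second ingredient is quoted, and it is the deep one. Already for standard normal scalars with correlation $r$, it amounts to
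\begin{equation}\label{epi}
e^{2h(V_g|T)}\ \ge\ r^2e^{2h(U_g|T)}+2\pi e\,(1-r^2)\qquad\text{for all } T-U_g-V_g ,
\end{equation}
where $h$ is differential entropy. This is the conditional entropy power inequality with one Gaussian summand. Hence every proof along this route must establish (\ref{epi}), together with a vector counterpart.

Several tools are available for that purpose. \citet{dws}, who prove a minimax form of the scalar comparison, list the entropy power inequality and the relation between mutual information and mean square error. One may also use the transportation argument of \citet{rioul}, or the doubling method of \citet{gn}. Recent work on the GIB continues to import Gaussian optimality as an external theorem \citep{sw,tb}. We know of no earlier proof of the lower bound that dispenses with it.

Our method comes from a different line of work. \citet{wgc} show that Gaussian quantum states minimize every continuous, strongly superadditive functional that is invariant under local unitaries, for a given covariance. They do so by applying a Hadamard matrix to independent copies and invoking a central limit theorem. \citet{saaw} and \citet{asaw} use a Fourier matrix in a similar way, to show that Gaussian sources are the hardest to compress over a network under quadratic distortion. The mixing idea in Lemma \ref{mix} is theirs. Lemma \ref{block} is the classical single-letter argument of source coding with side information \citep{wyner,ak,ww}. Our contribution is the observation that these two devices, together with semicontinuity, prove the IB bound. We give both arguments in full.

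\section{Problem formulation}\label{formulation}

Random variables take values in standard Borel spaces, so they may be discrete, continuous or mixed. Any such space can be relabeled by real numbers without affecting mutual information. We write $Z^j=(Z_1,\dots,Z_j)$. Logarithms are natural, and mutual information may be infinite.

Besides data processing and the central limit theorem for i.i.d.\ vectors, we rely on two textbook properties of mutual information. The first is the chain rule \citep{gray}, in the following form: if $Z_1,\dots,Z_n$ are independent, then for any $M$,
\begin{equation}\label{chain}
I(M;Z^n)=\sum_{j=1}^n I(M;Z_j\,|\,Z^{j-1})=\sum_{j=1}^n I(M,Z^{j-1};Z_j).
\end{equation}
The second is lower semicontinuity \citep{posner}: if random vectors $(S_n,Z_n)$ converge in distribution to $(S,Z)$, then
\begin{equation}\label{lsc}
\liminf_{n} I(S_n;Z_n)\ \ge\ I(S;Z).
\end{equation}
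The reason is that $I(S;Z)$ is the supremum of the mutual information after quantizing $S$ and $Z$ by finite grids. The cut points can be chosen to avoid atoms, and then the finitely many cell probabilities converge.

\subsection{Problem statement}

Let $U=\phi(X)$ and $V=\psi(Y)$ be random vectors of any finite dimensions, with finite second moments and, without loss of generality, zero means. Each transformation may use its own independent randomness, as is needed to Gaussianize a variable with atoms. Thus $U-X-Y-V$ is a Markov chain. Let $C$ be the covariance matrix of $(U,V)$, possibly singular, and let $(U_g,V_g)\sim N(0,C)$.

\begin{theorem}\label{main}
If $U$ is normally distributed, then $F_{X,Y}(R)\ge F_{U_g,V_g}(R)$ for every $R\ge0$.
\end{theorem}

The theorem of \citet{pt} is the case in which $V$ is normal as well.

\section{Gaussian lower bound for the IB curve}\label{proof}

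The proof has two steps. Throughout, $(X_j,Y_j,U_j,V_j)$, $j=1,\dots,n$, are independent copies of $(X,Y,U,V)$. We first show that encoding a whole block cannot beat the IB curve.

\begin{lemma}\label{block}
If $M-X^n-Y^n$ and $I(M;X^n)\le nR$, then $I(M;Y^n)\le nF_{X,Y}(R)$.
\end{lemma}

\begin{proof}
Draw $J$ uniformly from $\{1,\dots,n\}$, independently of everything else, and let $S=(J,M,Y^{J-1})$. The pair $(X_J,Y_J)$ is a copy of $(X,Y)$, independent of $J$. Given $X_j$, the variable $Y_j$ is independent of $(M,Y^{j-1})$, so $S-X_J-Y_J$. Writing $Z_j=(X_j,Y_j)$, we get from (\ref{chain}) that
\begin{align*}
nI(S;Y_J)&=\sum_j I(M,Y^{j-1};Y_j)=I(M;Y^n),\\
nI(S;X_J)&=\sum_j I(M,Y^{j-1};X_j)\le\sum_j I(M,Z^{j-1};Z_j)=I(M;Z^n)=I(M;X^n).
\end{align*}
Thus $S$ is feasible in (\ref{ib}) and attains the value $I(M;Y^n)/n$.
\end{proof}

Next, we show that a long block can imitate any representation of the Gaussian pair.

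\begin{lemma}\label{mix}
Let $U$ be normal and let $T-U_g-V_g$. For $n=2,4,8,\dots$ there are Markov chains $M_n-X^n-Y^n$ such that
\[
I(M_n;X^n)\le nI(T;U_g)\qquad\text{and}\qquad \liminf_n \tfrac1n I(M_n;Y^n)\ge I(T;V_g).
\]
\end{lemma}

\begin{proof}
Take $T$ to be real valued, and let $Q$ be its encoder. For $n=2^m$ define
\[
H=\frac1{\sqrt n}\begin{pmatrix}1&1\\1&-1\end{pmatrix}^{\otimes m},\qquad (A_i,B_i)=\sum_{j=1}^n H_{ij}\,(U_j,V_j).
\]
Since $H$ is orthogonal and $U$ is normal, $A_1,\dots,A_n$ are independent copies of $U_g$. Pass each $A_i$ through an independent use of $Q$, call the output $T_i$, and set $M_n=T^n$. Then the pairs $(A_i,T_i)$ are independent copies of $(U_g,T)$, and $T^n-A^n-X^n-Y^n-B^n$ is a Markov chain. Data processing, and (\ref{chain}) applied to the independent $T_i$, give
\begin{align*}
I(T^n;X^n)&\le I(T^n;A^n)=nI(T;U_g),\\
I(T^n;Y^n)&\ge I(T^n;B^n)\ge\sum_{i=1}^n I(T_i;B_i)\ge(n-1)\,I(T_2;B_2).
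\end{align*}
The last step holds because every row of $H$ after the first has $n/2$ entries of each sign, so the pairs $(T_i,B_i)$ with $i\ge2$ have the same law. By (\ref{lsc}), it remains to check that $(T_2,B_2)\to(T,V_g)$ in distribution as $n\to\infty$.

Notice that $\sqrt n\,(A_2,B_2)$ is the sum of the $n/2$ i.i.d.\ differences $(U_{2j-1},V_{2j-1})-(U_{2j},V_{2j})$, each with covariance $2C$. Hence $(A_2,B_2)\to(U_g,V_g)$ by the central limit theorem, and for every vector $t$ and every bounded continuous $q$,
\begin{equation}\label{cf}
E\big[q(A_2)\,e^{\mathrm{i}\,t\cdot B_2}\big]\longrightarrow E\big[q(U_g)\,e^{\mathrm{i}\,t\cdot V_g}\big].
\end{equation}
As $A_2$ has the law of $U_g$ for every $n$, replacing $q$ by $q'$ changes either side by at most $E|q(U_g)-q'(U_g)|$. Bounded continuous functions are dense in $L^1$, so (\ref{cf}) holds for every bounded measurable $q$. For $q(a)=\int e^{\mathrm{i}s\tau}\,Q(d\tau|a)$, its two sides are the characteristic functions of $(T_2,B_2)$ and $(T,V_g)$ at $(s,t)$. This proves the convergence.
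\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $T-U_g-V_g$ satisfy $I(T;U_g)\le R$. By Lemma \ref{mix} and then Lemma \ref{block},
\[
I(T;V_g)\le\liminf_n\tfrac1nI(M_n;Y^n)\le F_{X,Y}(R).
\]
Now take the supremum over $T$.
\end{proof}

\subsection{Illustrative examples}

Let $U$ and $V$ be standard normal scalars with correlation $r$, and consider the non-linear encoder $T=\operatorname{sign}(U_g)$. Here $M_n$ is just the list of signs of the Hadamard transform of $U^n$. These are exactly $n$ independent fair bits. In the limit, each of them differs from the corresponding sign for $V^n$ with probability $\arccos(r)/\pi$, as in the Gaussian model, whatever the joint law of $U$ and $V$ may be.

Normality was used only to make the $A_i$ independent copies of $U_g$, but it cannot simply be omitted. If $X=Y=U=V$ is a fair random sign, then $F_{X,Y}(R)\le\log2$, whereas $F_{U_g,V_g}(R)=R$.

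\section{The value of the bound and its limits}\label{further}

The statements in this section are not needed for Theorem \ref{main}. They are versions of the accompanying results of \citet{pt}, and their proofs are routine.

\subsection{An explicit lower bound}

Whiten $U$ and $V$ on their supports, and take the singular value decomposition of their cross-covariance. This gives linear functionals $\alpha_1,\dots,\alpha_k$ and $\beta_1,\dots,\beta_k$, where $k$ is the smaller of the ranks of the two covariance matrices. The variables $\alpha_i(U)$ are orthonormal, so are the $\beta_i(V)$, and $E[\alpha_i(U)\beta_j(V)]=r_i\delta_{ij}$. The numbers $r_1\ge\dots\ge r_k\ge0$ are the canonical correlations.

\begin{corollary}\label{explicit}
If $U$ is normal, then for all $R_1,\dots,R_k\ge0$ with $\sum_iR_i\le R$,
\begin{equation}\label{formula}
F_{X,Y}(R)\ \ge\ -\frac12\sum_{i=1}^k\log\big(1-r_i^2(1-e^{-2R_i})\big).
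\end{equation}
In particular, $I(X;Y)\ge-\frac12\sum_i\log(1-r_i^2)=I(U_g;V_g)$.
\end{corollary}

\begin{proof}
Let $T$ have the components $\sqrt{1-e^{-2R_i}}\,\alpha_i(U_g)+e^{-R_i}\zeta_i$, with independent standard normal noises $\zeta_i$. Then $I(T;U_g)=\sum_iR_i$, and the information between $T$ and $(\beta_i(V_g))_{i\le k}$ is the right side of (\ref{formula}). Apply Theorem \ref{main}. For the last claim, use $I(X;Y)\ge F_{X,Y}(R)$ and let every $R_i\to\infty$.
\end{proof}

For untransformed normal marginals, the last claim is the bound of \citet{cardoso}.

\subsection{Upper bound by non-linear CCA}

Let $Kg=E[g(Y)|X]$, acting on square integrable functions of $Y$ with zero mean. The non-linear canonical correlations of $X$ and $Y$ are
\[
\rho_i=\inf_{g_1,\dots,g_{i-1}}\ \sup\big\{\|Kg\|_2:\ \|g\|_2\le1,\ g\perp g_1,\dots,g_{i-1}\big\}.
\]
For compact $K$ these are its singular values, the quantities sought by alternating conditional expectations \citep{bf}.

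\begin{proposition}
For all $\phi,\psi$ and $i\le k$ we have $r_i\le\rho_i$. Consequently, if $I(X;Y)>-\frac12\sum_{i=1}^k\log(1-\rho_i^2)$, then $(U,V)$ cannot be jointly normal with $I(U;V)=I(X;Y)$.
\end{proposition}

\begin{proof}
Given $g_1,\dots,g_{i-1}$, choose a unit vector $c\in\mathbb R^i$ such that $v=\sum_{j\le i}c_j\beta_j(V)$ is orthogonal to $g_1(Y),\dots,g_{i-1}(Y)$. Set $u=\sum_{j\le i}c_j\alpha_j(U)$ and $g(Y)=E[v|Y]$. Then $\|g\|_2\le1$ and $g\perp g_1,\dots,g_{i-1}$. By the Markov property and the Cauchy--Schwarz inequality,
\[
r_i\le\sum_{j\le i}c_j^2r_j=E[uv]=E[u\,Kg]\le\|Kg\|_2 .
\]
Hence $r_i\le\rho_i$. A jointly normal pair has $I(U;V)=-\frac12\sum_{i\le k}\log(1-r_i^2)$, which gives the second claim.
\end{proof}

Notice that the number of terms depends on the embedding, and one sums over all $i$ to cover embeddings of every dimension. This is necessary even for scalar data: since $\mathbb R^k$ is Borel isomorphic to $\mathbb R$, two scalars can carry $k$ independent normal pairs.

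\subsection{Lossless transformations}

Our proof bypassed the data processing lemma for IB curves. We record it with its equality condition; see \citet{armstrong} for a related reduction on the side of $X$.

\begin{proposition}
We have $F_{X,Y}\ge F_{U,V}$. If $I(X;Y)<\infty$, the two curves coincide if and only if $I(U;V)=I(X;Y)$.
\end{proposition}

\begin{proof}
The inequality is data processing along $T-U-X-Y-V$. Finite quantizers of $X$ and $U$ show that the curves tend to $I(X;Y)$ and $I(U;V)$ as $R\to\infty$, so the condition is necessary. If it holds, the chain rule gives $I(X;Y|U)=I(X;Y|V)=0$. Any $T$ generated from $X$ then has $I(T;V|U)=I(T;Y|V)=0$. Thus $T-U-V$, with $I(T;V)=I(T;Y)$ and $I(T;U)\le I(T;X)$.
\end{proof}

\section{Discussion and conclusion}

The Gaussian lower bound does not depend on the solution of the Gaussian bottleneck. It holds because an orthogonal mixing of samples leaves a normal input unchanged in law, while it drives each input and target pair toward joint normality. This one construction replaces both the GIB theorem and the maximum entropy comparison, and it absorbs the data processing step.

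The older route still supplies two things that ours does not. The GIB theorem shows that the best choice of rates in (\ref{formula}) gives exactly $F_{U_g,V_g}(R)$, a fact that we neither use nor reprove. Also, the maximum entropy argument attains (\ref{formula}) directly with a linear encoder of a single sample of $U$, which is preferable in practice to our block construction. Neither is required to conclude that the whole IB curve of the Gaussian pair lies below that of the data.

\end{document}
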